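# The Exchange Rate between Memory and Dynamic Regret in Non-stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs whose transition kernels are fixed and unknown, and whose rewards are adversarial and revealed in full after each episode. We determine how the best achievable dynamic regret depends on the learner's memory. With $K$ episodes, reward variation $\Delta$ and $b$ bits of memory per transition probability, the minimax dynamic regret is

$$\sqrt{K\,(1+2^{-b}\Delta)}+\Delta$$

up to factors polynomial in the size of the MDP, provided the numbers of states and actions are at least polylogarithmic in $K$. Each additional bit therefore halves the effective non-stationarity, all the way from model-free learning to unlimited memory. The algorithm that attains this rate keeps only a window of *middle* digits of each transition probability, and recovers the leading digits from fresh samples when it needs them. The matching lower bound holds for all algorithms. For non-stationarity measured by the path length $P_T$ of the optimal policies, we also give a policy optimization algorithm that stores no transition counts and has dynamic regret $\tilde O(\sqrt{H^5SAK(1+P_T)})$. For long runs, this is optimal in $S$, $A$, $K$ and $P_T$ among algorithms with $O(1)$ bits per transition probability.

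## 1 Introduction

In a stationary tabular environment, a reinforcement learning (RL) agent loses essentially nothing by forgetting the dynamics. With $S$ states, $A$ actions and horizon $H$, variants of Q-learning store $O(HSA)$ numbers and attain the minimax regret up to logarithmic factors over long runs [13, 26]. The situation is different when rewards change, as they do in continual RL or when a person trains a robot. An agent that remembers the dynamics can plan for the new rewards at once. An agent that does not must pay for new samples.

Fei, Yang, Wang and Xie [4] posed this problem in terms of dynamic regret, with a fixed unknown kernel and adversarial full-information rewards. Their aim was to adapt with model-free algorithms, and they name space efficiency as one reason for it. However, the evaluation step of their algorithms POWER and POWER++ applies the counts $N_h(s,a,s')$ to each new value function. These counts take on the order of $HS^2A\log K$ bits, as much as a full empirical model. So the question behind their work remains: how well can an agent adapt with a given amount of memory?

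We answer this question across the whole range from value tables to full models. If the rewards have total variation $\Delta$ and the agent has $b$ bits per transition probability, the minimax dynamic regret is of order $\sqrt K+\Delta+\sqrt{K\Delta\,2^{-b}}$, ignoring the size of the MDP. The three terms are the costs of exploration, of seeing each reward too late, and of forgetting.

The best use of the memory is not the obvious one. A model rounded to $b$ leading digits has error about $2^{-b}$. Fresh samples already give error $\sqrt{\Delta/K}$, so such a model adds no accuracy until $b$ exceeds $\frac12\log_2(K/\Delta)$. Our algorithm gains from every bit. It discards the leading digits, which are cheap to relearn, and keeps the next $b$ digits, which are expensive.

**Our contributions.**

- We give an algorithm, VIR, that stores $b$ bits per transition probability and $\tilde O(HSA)$ further bits, and attains the rate above against adaptive rewards and initial states (Theorem 1).
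- We prove a lower bound with the same dependence on $K$, $\Delta$ and $b$ for all algorithms (Theorem 2 and Corollary 1). It remains informative at $\Theta(HS^2A\log K)$ bits, so it also constrains model-based methods.
- For the path length $P_T$ of [4], we give a policy optimization algorithm, POB, with $\tilde O(HSA)$ bits and dynamic regret $\tilde O(\sqrt{H^5SAK(1+P_T)})$ (Theorem 3). The lower bound shows that this is optimal for model-free algorithms, apart from logarithms and the power of $H$.

**Related work.** The $K^{2/3}P_T^{1/3}$ rate of [4] was improved to $\sqrt{K(1+P_T)}$ by occupancy-measure methods, for known kernels in [27] and for unknown kernels in [14]. These methods use a model. With bandit feedback and drifting kernels, the optimal rate is $K^{2/3}\Delta^{1/3}$ [3, 16, 24], and the algorithm of [16] is model-free. For $L$ abrupt changes of the MDP, [5] proves a lower bound of order $\sqrt{H^3SAKL}$. For static regret against oblivious rewards, [12] obtains $\tilde O(\mathrm{poly}(H)\sqrt{SAK})$ with $O(HSA)$ stored numbers, following [11].

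The definition of model-free learning through space complexity comes from [21, 10]. Separations from model-based learning under other definitions appear in [22, 23]. The work [20] extracts a model from any agent that achieves a rich family of goals without further learning. Our agent may keep sampling, and its stored table need not determine the first digit of any transition probability.

We borrow several tools. Storing residues and decoding them with side information is Wyner–Ziv coding [25], used for mean estimation in [17]. Our chain of reference functions combines multilevel Monte Carlo [6] with the reference-advantage idea [26]. The lower bound uses slowly mixing kernels [9, 10], potential shaping [19], augmented indexing [18] and a direct-sum argument in the style of [1]. Its last step resembles the Heegard–Berger converse for decoders with nested side information [7]. POB uses fixed share [8], dilated bonuses [15], R-max optimism [2], and evaluation from later episodes with visit-normalized returns, as in [11, 12].

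**Notations.** Let $[n]=\{1,\dots,n\}$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $\tilde O$ hides logarithmic factors. Throughout, $H,S,A,K\ge2$ and $\iota=200\log(2HSAK)$. Entropy $\mathsf{Ent}$ and mutual information $\mathsf I$ are measured in bits.

## 2 Preliminaries

### 2.1 Episodic MDPs and dynamic regret

The MDP has state set $\mathcal S$, action set $[A]$ and unknown kernels $\mathcal P_h(\cdot\mid s,a)$ for $h\in[H-1]$. We write $(\mathbb P_hf)(s,a)=\sum_{s'}\mathcal P_h(s'\mid s,a)f(s')$ and set $\mathbb P_H=0$. At the start of episode $k$, the environment chooses an initial state $s_1^k$ and rewards $r^k_h(s,a)\in[0,1]$, possibly depending on earlier episodes. The agent plays a policy $\pi^k$ for $H$ steps and then sees all of $r^k$. There are $T=KH$ steps in total.

Let $V_h^{\pi,k}$ and $Q_h^{\pi,k}$ be the values of $\pi$ under $r^k$, and let $V_h^{*,k}$ and $Q_h^{*,k}$ be the optimal values. The dynamic regret is

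$$\text{D-Regret}(K)=\sum_{k\in[K]}\big[V_1^{*,k}(s_1^k)-V_1^{\pi^k,k}(s_1^k)\big].$$

Put $\mathrm{gap}_h^k(s,a)=V_h^{*,k}(s)-Q_h^{*,k}(s,a)\ge0$. For every policy $\pi$, including history-dependent ones, the Bellman equation telescopes to

$$V_1^{*,k}(s)-V_1^{\pi,k}(s)=\mathbb E_\pi\Big[\sum_{h}\mathrm{gap}_h^k(s_h,a_h)\ \Big|\ s_1=s\Big].\tag{1}$$

### 2.2 Model assumptions

We use two measures of non-stationarity. As in [4], the agent knows an upper bound on the relevant one:

$$\sum_{k=2}^K\|r^k-r^{k-1}\|_\infty\le\Delta,\qquad\text{or}\qquad\sum_{k=2}^K\sum_{h}\max_s\big\|\pi_h^{*,k}(\cdot\mid s)-\pi_h^{*,k-1}(\cdot\mid s)\big\|_1\le P_T.$$

Here $\Delta\le K$, and $\pi^{*,k}$ is a policy that is optimal for $r^k$ at every step and state.

A *$B$-bit algorithm* carries a state in $\{0,1\}^B$ from each episode to the next. Past rewards and trajectories are available only through this state. The algorithm may use the episode index, fresh randomness and unlimited computation. We let $\mathfrak R(K,\Delta,B)$ be the minimax expected dynamic regret of $B$-bit algorithms over environments with reward variation at most $\Delta$.

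### 2.3 Connections with popular RL paradigms

We measure memory in bits per transition probability, $b=B/((H-1)S^2A)$. An algorithm is called model-free if its space is $o(HS^2A)$ [21, 10]. This means $b=o(1)$ if space is counted in bits, and $b=o(\log K)$ if it is counted in words of $O(\log K)$ bits. A table of transition counts has $b\approx\log_2K$. Continual RL with $L$ consecutive tasks is the special case in which the rewards change $L-1$ times. One may then take $\Delta=L-1$ and $P_T=2H(L-1)$.

## 3 Algorithms

We present **V**alue **I**teration with **R**esidues (VIR), which is designed for the budget $\Delta$, and **P**olicy **O**ptimization in **B**atches (POB), which is designed for the budget $P_T$.

### 3.1 VIR

VIR plans optimistically for the most recent rewards. It needs an upper confidence bound on $\mathbb P_hV_{h+1}$ while $V_{h+1}$ keeps moving, and it has no model from which to recompute this quantity.

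Let $J=\lceil\log_2K\rceil$. For each $h<H$, VIR keeps *anchors* $F_{h,0}=0,F_{h,1},\dots,F_{h,J}$. These are old copies of $V_{h+1}$ that satisfy $\|V_{h+1}-F_{h,j}\|_\infty\le H2^{-j}$. The increments $G_{h,j}=F_{h,j}-F_{h,j-1}$ then obey

$$\|G_{h,j}\|_\infty\le g_j:=3H2^{-j},\qquad\Big\|V_{h+1}-\sum_{j\in[J]}G_{h,j}\Big\|_\infty\le H2^{-J}.\tag{2}$$

Large increments change rarely, and those that change often are small. A subroutine, Estimate, estimates each $\mathbb P_hG_{h,j}$ from the samples collected since that increment last changed. It also stores every transition probability modulo a number $\sigma$, to precision $2^{-b}\sigma$. Once the recent samples locate a probability to within a fraction of $\sigma$, the stored residue supplies $b$ more digits. Appendix A gives the implementation.

**Algorithm 1 (VIR).** Set $r^0$, $Q^1$, $V^1$ and all anchors to zero. For $k=1,\dots,K$:

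1. Play the greedy policy $\pi^k$ of $Q^k$, and pass the observed transitions to Estimate.
2. Observe $r^k$ and round it down to multiples of $2^{-J}$. Set $\delta_k=\|r^k-r^{k-1}\|_\infty$.
3. For $h=H,\dots,1$:
   - If $h=H$, set $U_h^{k+1}=0$. Otherwise, reset $F_{h,j}\leftarrow V_{h+1}^{k+1}$ for every $j\in[J]$ with $\|V_{h+1}^{k+1}-F_{h,j}\|_\infty>H2^{-j}$, and then obtain $U_h^{k+1}\ge0$ from Estimate.
   - Set $Q_h^{k+1}=\min\{H,\ Q_h^k+H\delta_k,\ r_h^k+U_h^{k+1}\}$ and $V_h^{k+1}(s)=\max_aQ_h^{k+1}(s,a)$.

### 3.2 POB

A bound on $P_T$ allows the rewards to jump in every episode. POB therefore averages them over batches, and evaluates the current policy on the average reward of the previous batch. Set

$$\omega=1+\tfrac1H,\qquad\eta=\tfrac1{50H^2},\qquad\alpha=\tfrac1{4HK},\qquad\Lambda_{H+1}=0,\qquad\Lambda_h=4+\omega\Lambda_{h+1}.$$

Then $H+1-h\le\Lambda_h\le7H$. Below, $x$ denotes a triple $(h,s,a)$.

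**Algorithm 2 (POB).** Start from the uniform policy. In batch $l=1,2,\dots$, play the policy $\pi^l$ for $2m$ episodes. Let $u^l$ be the average reward function of batch $l-1$, with $u^1=0$.

1. In the first $m$ episodes, count the visits $N(x)$. Call $x$ *known* if $N(x)\ge\iota$. Set $c(x)=\iota/N(x)$ if $x$ is known, and $c(x)=0$ otherwise. Define the bonus
$$\Gamma(h,s,a)=c(h,s,a)+2\langle\pi_h^l(\cdot\mid s),c(h,s,\cdot)\rangle\le3.$$
2. In each of the last $m$ episodes, with trajectory $x_1,\dots,x_H$, compute backward from $y_{H+1}=z_{H+1}=0$:
$$y_h=u^l(x_h)+y_{h+1},\qquad z_h=\begin{cases}\Gamma(x_h)+\omega z_{h+1}&\text{if $x_h$ is known,}\\ \Lambda_h-y_h&\text{otherwise.}\end{cases}$$
Let $\hat\Theta(x)$ be the average of $y_h+z_h$ over those of these episodes that visit $x$. If there are none, let $\hat\Theta(x)=\Lambda_h$.
3. Set $\tilde\pi_h^{l+1}(a\mid s)\propto\pi_h^l(a\mid s)\,e^{\eta\hat\Theta(h,s,a)}$ and $\pi^{l+1}=(1-\alpha)\tilde\pi^{l+1}+\alpha/A$.

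## 4 Main results

**Theorem 1 (Upper bound for VIR).** *Let $b\in\{0,\dots,J\}$ and $\sigma=\min\{1,\ \iota S\sqrt{A(\Delta+2)2^b/K}\}$. VIR uses at most $b(H-1)S^2A+C_1HSA\iota^2$ bits, where $C_1$ is a universal constant. In every environment with reward variation at most $\Delta$,*

$$\mathbb E[\text{D-Regret}(K)]\lesssim H^2S^2\iota\sqrt{AK(1+2^{-b}\Delta)}+H^2S^{5/2}A\iota^2(1+\Delta).$$

The proof is in Appendix C. For the converse, let $d=(H-1)S(S-1)(A-1)$.

**Theorem 2 (Lower bound).** *There is a universal constant $C_2$ with the following property. Let $b\ge0$, and let $L\ge1$ be an integer with $K/L\ge C_2(b+2)^{13}2^bH^3S^3A^5$. For every algorithm with at most $bd$ bits, there are kernels and a deterministic reward sequence with at most $L-1$ changes such that, with uniformly random initial states,*

$$\mathbb E[\text{D-Regret}(K)]\gtrsim(b+2)^{-11}\sqrt{H^3SAK\,L\,2^{-b}}.$$

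*This holds even if each new reward function is announced when it takes effect, and the memory limit is enforced only at the $L-1$ prescribed times of change.*

The proof is in Appendix D. The two theorems together give the exchange rate.

**Corollary 1 (Minimax dynamic regret).** *Suppose that $S\ge\log^2(HSAK)$, $A\ge\log K$, $1\le\Delta\le K$ and $B\ge C_1HSA\iota^2$. Let $b=B/((H-1)S^2A)$. Then, for a universal constant $C$,*

$$(HSA)^{-C}\ \le\ \frac{\mathfrak R(K,\Delta,B)}{\sqrt{K(1+2^{-b}\Delta)}+\Delta}\ \le\ (HSA)^{C}.$$

The proof is in Appendix E. In particular, if $HSA=K^{o(1)}$, $\Delta=K^\lambda$ and $b=\beta\log_2K$, then

$$\mathfrak R=K^{\max\{1/2,\ \lambda,\ (1+\lambda-\beta)/2\}+o(1)}.$$

With $b^*=\log_2\min\{\Delta,K/\Delta\}$, there are three regimes.

- **Small memory.** For $b=o(\log K)$, the regret is $\sqrt{K\Delta}$ up to a factor $K^{o(1)}$. This covers both readings of "model-free".
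- **Moderate memory.** For $b\le b^*$, each further bit per transition probability divides the regret by $\sqrt2$.
- **Large memory.** For $b\ge b^*$, the regret is $\sqrt K+\Delta$, as with unlimited memory. When $\Delta=K^{0.1}$, this takes $0.1\log_2K$ bits per entry. A model accurate to $K^{-1/2}$ takes five times as many.

We next turn to the path length of the optimal policies.

**Theorem 3 (Upper bound for POB).** *Suppose that each $s_1^k$ is drawn from a fixed distribution, independently of the past and of $r^k$. Let $m=\lceil\sqrt{SAK/(H(1+P_T))}\,\rceil$. POB can be implemented with $O(HSA\iota)$ bits. Against adaptive rewards whose optimal policies have path length at most $P_T$,*

$$\mathbb E[\text{D-Regret}(K)]\lesssim\iota\sqrt{H^5SAK(1+P_T)}.$$

The proof is in Appendix F. For $b=O(1)$, Theorem 2 with $L=1+\lfloor P_T/(2H)\rfloor$ gives a lower bound of order $\sqrt{H^2SAK(1+P_T)}$, once $K/(1+P_T)$ exceeds a constant times $H^3S^3A^5$. In that range POB is optimal up to a factor $H^{3/2}\iota$.

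**Technical highlights.** The following accounting explains Theorem 1. After a unit change of the rewards, relearning the kernel to accuracy $\sigma$ takes $\sigma^{-2}$ samples, but under optimism it costs only $\sigma^{-1}$ in regret. After that, the residues reduce the error to $2^{-b}\sigma$. The total $\Delta/\sigma+K2^{-b}\sigma$ is $\sqrt{K\Delta2^{-b}}$ at the best $\sigma$. The anchors extend this accounting to gradual drift. The cap $Q^k+H\delta_k$ stops the movement of the value estimates from compounding across steps.

In the lower bound, each task asks the learner for one binary digit of the kernel. A learner with small regret can afford enough samples to find the first $t/2$ digits, yet it must act as if it knew the first $t$. So digits $t/2$ to $t$ must be in its memory. One value of $t$ accounts for only half of the required bits, and we add up the contributions of $t,t/2,t/4,\dots$. A second difficulty is that the rewards themselves reveal digits, which could be combined with stored checksums. We therefore let each task involve only a sparse random set of actions.

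**Comparison with existing results.** POWER has dynamic regret $\tilde O(H^2S\sqrt{AK}+H^2K^{2/3}P_T^{1/3})$ in its main regime, and it stores transition counts. POB reaches the $\sqrt{K(1+P_T)}$ rate of the model-based methods [14, 27] without such counts. Those methods compete with arbitrary comparator sequences, whereas we compete with the per-episode optima, as in [4]. For $b=0$, VIR improves the model-free rate $K^{2/3}\Delta^{1/3}$ of [16] to $\sqrt{K\Delta}$ in our setting; [16] also allows drifting kernels and bandit feedback. For $L$ tasks, restarting the algorithm of [13] gives $\tilde O(\sqrt{H^3SAKL}+H^6SAL)$ with $O(HSA)$ stored numbers. This matches Theorem 2 at $b=O(1)$ in every parameter.

Two gaps remain. For growing $b$, the leading terms of Theorems 1 and 2 differ by a factor $\tilde O(\sqrt{HS^3})$, and their memory budgets differ by a factor $\frac{SA}{(S-1)(A-1)}$. Also, when only $P_T$ is bounded, our lower bound holds for all $b$, but we match it only at the model-free end.

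# Appendices

## A Implementation of Estimate

Set $\gamma=2^{-b}\sigma$ and $t_0=\lceil64\iota/\sigma^2\rceil$. If $b<3$, keep no table and set $t_0=\infty$ instead. The subroutine runs separately for each triple $x=(h,s,a)$ with $h<H$. Let $p=\mathcal P_h(\cdot\mid s,a)$, and let $M$ be the number of visits to $x$ so far.

**The table.** Divide all visits to $x$ into rounds $\ell=0,1,\dots$. Round $\ell$ consists of $S$ consecutive blocks of $2^\ell$ visits, one block for each $s'\in\mathcal S$. During the block of $s'$, count the transitions to $s'$. At its end, let $\hat p$ be their frequency and let $z(s')=\lfloor\hat p/\gamma\rfloor$. Store only $z(s')\bmod2^b$, overwriting the previous entry.

**Epochs.** A new *level-$j$ epoch* of step $h$ begins whenever $F_{h,j}$ or $F_{h,j-1}$ is reset. Thus $G=G_{h,j}$ is constant during an epoch. Let $t$ be the number of visits to $x$ so far in the current epoch. The estimate $\hat\mu_j$ of $\langle p,G\rangle$ and its radius $\rho_j$ are defined in three cases.

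1. If $t=0$, then $\hat\mu_j=0$ and $\rho_j=g_j$.
2. If $1\le t<2St_0$, then $\hat\mu_j$ is the average of $G$ over the $t$ observed successors, and $\rho_j=g_j\sqrt{\iota/t}$.
3. If $t\ge2St_0$, then $\hat\mu_j$ is the result of the last completed *pass*, and $\rho_j=g_jS(\gamma+\sqrt{3S\iota/M})$.

The visits in an epoch are divided into consecutive passes. A pass has $S$ blocks of $t_0$ visits, one for each $s'$. At the end of the block of $s'$, let $f$ be the frequency of $s'$ in that block. Let $\tilde z$ be the integer nearest to $f/\gamma$ among those congruent to the table entry of $s'$ modulo $2^b$. Add $\gamma\tilde zG(s')$ to an accumulator, and discard $f$ and $\tilde z$. The result of the pass is the sum of these $S$ terms.

**Output.** $U_h(s,a)$ is the least nonnegative multiple of $2^{-J}$ that is at least $\sum_{j\in[J]}(\hat\mu_j+\rho_j)+H2^{-J}$.

**Memory.** The tables take $b(H-1)S^2A$ bits. All stored rewards, values and anchors are multiples of $2^{-J}$ in $[0,H]$. The accumulators are multiples of $\gamma2^{-J}$ of size $O(SH)$, and $1/\gamma\le2^J\sqrt K$. So the rest of the state consists of $O(HSAJ)$ integers of $O(\iota)$ bits each.

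## B Proofs of technical lemmas

Rounding the rewards changes the dynamic regret by at most $2HK2^{-J}\le2H$. In Appendices B and C we therefore work with the rounded rewards. They satisfy $\sum_{k\in[K]}\delta_k\le\bar\Delta:=\Delta+2$.

### B.1 Confidence bounds

**Lemma 1.** *With probability at least $1-1/K$, for all $k\ge2$ and all $x=(h,s,a)$ with $h<H$,*

$$0\le(U_h^k-\mathbb P_hV_{h+1}^k)(s,a)\le2\sum_{j\in[J]}\rho_j^k(x)+3H/K.$$

*Proof.* The successors observed at $x$ are i.i.d. with law $p$, and each increment $G_{h,j}$ is fixed before its epoch begins. By Hoeffding's inequality, each of the following statements fails with probability at most $2e^{-\iota/2}$.

- For given $x$, $s'$ and a given window of $w$ consecutive visits, the frequency of $s'$ is within $\frac12\sqrt{\iota/w}$ of $p(s')$.
- For given $x$, $j$, starting episode and $t$, the average in case 2 is within $g_j\sqrt{\iota/t}$ of $\langle p,G\rangle$.

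There are at most $HSA(S+J)K^2$ statements, so all of them hold with probability at least $1-1/K$. Assume that they do. Then $|\hat\mu_j-\langle p,G\rangle|\le\rho_j$ in cases 1 and 2.

Consider case 3, where $b\ge3$. After $M'\ge S$ visits, the last completed round $\ell$ satisfies $M'<S2^{\ell+2}$. So every table entry comes from a block of more than $M'/(4S)$ visits, and

$$|\gamma z(s')-p(s')|\le\gamma+\sqrt{S\iota/M'}.\tag{3}$$

Let $M'$ be the total count at the start of the last completed pass. That pass is not the first of its epoch, so $M'\ge St_0$. Also $M<M'+2St_0\le3M'$. The bound (3) holds for every entry read during the pass, and its right side is at most $\sigma/8+\sigma/8$. In addition, $|f-p(s')|\le\sigma/16$.

Hence $|f/\gamma-z(s')|<2^b/2$, and the decoder finds $\tilde z=z(s')$. Summing (3) over $s'$ gives $|\hat\mu_j-\langle p,G\rangle|\le\rho_j$. The lemma now follows from (2) and $2^{-J}\le1/K$. ∎

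### B.2 Number of epochs

**Lemma 2.** *On every sample path, each step $h$ has at most $4S\bar\Delta2^j$ level-$j$ epochs.*

*Proof.* Each coordinate $V^k_{h+1}(s)$ starts at zero, stays nonnegative, and rises by at most $H\delta_k$ after episode $k$. Its total variation is therefore at most $2H\bar\Delta$, and

$$\sum_k\|V_{h+1}^{k+1}-V_{h+1}^k\|_\infty\le2SH\bar\Delta.$$

Each reset of $F_{h,j}$ uses more than $H2^{-j}$ of this path length, so there are at most $2S\bar\Delta2^j$ such resets. The number of epochs is at most $1+2S\bar\Delta(2^j+2^{j-1})$. ∎

## C Proof of Theorem 1

The memory bound is in Appendix A. On the event of Lemma 1, we claim that $Q^{k+1}\ge Q^{*,k}$ for all $k\ge0$. This holds for $k=0$. For the inductive step, $Q^k+H\delta_k\ge Q^{*,k-1}+H\delta_k\ge Q^{*,k}$. By backward induction on $h$, also $r_h^k+U_h^{k+1}\ge r_h^k+\mathbb P_hV_{h+1}^{*,k}=Q_h^{*,k}$. This proves the claim.

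Replacing $r^k$ by $r^{k-1}$ changes any value by at most $H\delta_k$. Since $\pi^k$ is greedy and $Q_h^k\le r_h^{k-1}+U_h^k$, for $k\ge2$ we get

$$\big(V_1^{*,k}-V_1^{\pi^k,k}\big)(s_1^k)\le2H\delta_k+\big(V_1^k-V_1^{\pi^k,k-1}\big)(s_1^k)\le2H\delta_k+\mathbb E_{\pi^k}\Big[\sum_{h<H}(U_h^k-\mathbb P_hV_{h+1}^k)(s_h,a_h)\ \Big|\ s_1^k\Big].$$

Let $x_h^k$ be the triple visited at step $h$ of episode $k$. The radii are nonnegative and are fixed before the episode. Applying Lemma 1 and taking expectations gives

$$\mathbb E[\text{D-Regret}(K)]\lesssim H\bar\Delta+H^2+\mathbb E\sum_{k,h,j}\rho_j^k(x_h^k).$$

We bound the last sum on every path. By Lemma 2, for each $h$ and $j$ there are at most $E_j=4S^2A\bar\Delta2^j$ pairs consisting of a triple and an epoch. Note that $g_jE_j=12HS^2A\bar\Delta$.

*Case 1* occurs at most once per pair, so it contributes $\lesssim H^2S^2A\bar\Delta J$.

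*Case 2* contributes at most $2g_j\sqrt{2St_0\iota}$ per pair. For $b\ge3$ we have $t_0\lesssim\iota/\sigma^2$, so its total is

$$\lesssim H^2S^{5/2}A\bar\Delta\iota^2/\sigma\ \le\ H^2S^{5/2}A\bar\Delta\iota^2+H^2S^{3/2}\iota\sqrt{AK\bar\Delta2^{-b}}.$$

For $b<3$, the Cauchy–Schwarz inequality bounds its total by $H\sum_j2g_j\sqrt{\iota E_jK}\lesssim H^2S\sqrt{AK\bar\Delta\iota}$.

*Case 3* occurs only for $b\ge3$. We have $\sum_jg_j\le3H$, and at each step the sum of $M^{-1/2}$ over visits with $M\ge1$ is at most $2\sqrt{SAK}$. So this case contributes

$$\lesssim H^2SK2^{-b}\sigma+H^2S^2\sqrt{AK\iota}\ \le\ H^2S^2\iota\sqrt{AK\bar\Delta2^{-b}}+H^2S^2\sqrt{AK\iota}.$$

Adding the three contributions proves the theorem. ∎

## D Proof of Theorem 2

Symbols defined in this appendix are local to it.

### D.1 The hard instance

Let $D$ be the least integer with $D\ge100$ and $D-9-7\log_2D>b$. By minimality, $D\lesssim b+2$ and $2^D\lesssim2^b(b+2)^7$. Put

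$$\kappa=D^{-2},\qquad\tau=\Big\lceil\frac{H-1}D\Big\rceil,\qquad n=\Big\lfloor\frac KL\Big\rfloor,\qquad n_0=\Big\lfloor\frac{2^{-D}n}{8SA}\Big\rfloor,\qquad\sigma=\sqrt{\frac\tau{n_0}}.$$

For $t\in[D]$, put $n_t=2^tn_0$ and $\epsilon_t=2^{-t}\sigma/8$. Their product $u=n_0\sigma/8$ does not depend on $t$. For large $C_2$, the hypothesis gives $n_0\ge D^6H^3S^2A^4$. Hence

$$\sigma\le\frac1{D^3HSA^2},\qquad e^{-n/(16S)}\le\kappa,\qquad An_t\le\frac n{8S},\qquad\frac H\tau\le2D.\tag{4}$$

A *site* is a pair $(h,s)$ with $h\le H-\tau$. An *arm* is a site together with an action $a\ge2$. There are $N=(H-\tau)S(A-1)\gtrsim HSA$ arms. With $m=S-1$, we have $Nm\ge(1-1/D)d$.

**Kernels.** Identify $\mathcal S$ with $\{0,\dots,S-1\}$, and let $v_j(s)=\cos(2\pi js/S)+\sin(2\pi js/S)$ for $j\in[m]$. Under the uniform measure these functions are orthonormal and have mean zero. They satisfy $|v_j|\le\sqrt2$.

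For each arm $i$ and each $j\in[m]$, draw $\theta_{ij}$ independently and uniformly from $[0,1)$. Define the distribution

$$\nu_i(s')=\frac1S\Big(1+\sigma\sum_{j\in[m]}\theta_{ij}v_j(s')\Big)\ge\frac1{2S}.$$

Arm $i$ leaves the state unchanged with probability $1-1/\tau$, and otherwise redraws it from $\nu_i$. Action 1 at a site does the same with the uniform distribution. At steps $h>H-\tau$ the state does not move. By induction on $h$, every episode visits each site with conditional probability at least $1/(2S)$, whatever the agent does.

**Tasks.** Let $\beta_{ij}^t$ be the $t$-th binary digit of $\theta_{ij}$, and let $\theta^{[t]}$ be $\theta$ with every entry truncated to $t$ digits. A task is given by a level $t\in[D]$, a direction $j\in[m]$ and a set of *active* arms. Its reward is

$$r_h(s,a)=\frac12+\frac{v_j(s)-c(h,s,a)}8\in[0,1],\qquad c=\begin{cases}\sigma\big(\theta_{ij}^{[t-1]}+2^{-t}\big)&\text{at an active arm }i,\\1&\text{at an inactive arm,}\\0&\text{elsewhere.}\end{cases}$$

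We call $\beta_{ij}^t$ the *digit* of arm $i$. We call $i$ *clear* if $|\theta_{ij}-\theta_{ij}^{[t-1]}-2^{-t}|\ge3\kappa2^{-t}$, which has probability $1-3\kappa$.

**Lemma 3.** *In every task:*

1. *An inactive arm has gap at least $1/16$.*
2. *A clear active arm with digit $0$ has gap at least $\kappa\epsilon_t$.*
3. *If a site has exactly one active arm with digit $1$, and this arm is clear, then every other action at the site has gap at least $\kappa\epsilon_t$.*

*Proof.* Define

$$\Phi_h(s)=\tfrac12(H+1-h)+\tfrac18\min\{\tau,H+1-h\}\,v_j(s),\qquad g=r_h+\mathbb P_h\Phi_{h+1}-\Phi_h.$$

Since $\langle\nu_i,v_j\rangle=\sigma\theta_{ij}$, we have $g=(\sigma\theta_{ij}-c)/8$ at arm $i$, and $g=0$ elsewhere. At an active arm, $|g|\le\epsilon_t$, and $g\ge0$ exactly when the digit is 1. If the arm is also clear, then $|g|\ge3\kappa\epsilon_t$. At an inactive arm, $g\le(\sigma-1)/8$.

The function $\Psi=V^*-\Phi$ is the optimal value for the rewards $g$, so $0\le\Psi\le H\epsilon_t$. For arm $i=(h,s,a)$,

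$$Q_h^*(s,a)-Q_h^*(s,1)=g(i)+\tfrac1\tau\langle\nu_i-\mathrm{unif},\Psi_{h+1}\rangle.$$

Orthonormality gives $\|\nu_i-\mathrm{unif}\|_1\le\sigma\sqrt S$. By (4), the last term is at most $2D\sigma\sqrt S\epsilon_t\le\kappa\epsilon_t$ in absolute value. All three claims follow. ∎

### D.2 Small regret reveals digits

Given $\theta$, the environment draws $L$ independent tasks and plays each for $n$ episodes. It keeps the last reward for any remaining episodes. In each task, $t$ and $j$ are uniform, and a set $\mathcal U$ contains each arm independently with probability $\kappa$. An arm in $\mathcal U$ with digit 0 is active. An arm in $\mathcal U$ with digit 1 is active with probability $1/A$, independently. All other arms are inactive.

Put $R=\kappa^3Nu$. Suppose, for a contradiction, that the expected dynamic regret in this random environment is at most $LR/D$. Then some task index has expected regret at most $R/D$. Fix that index. Let $W$ be the memory state when the task begins, and let $\mathcal G$ be the sum of the gaps of the actions taken during it. The pair $(\theta,W)$ is independent of $(t,j,\mathcal U)$. By (1),

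$$\mathbb E[\mathcal G\mid t]\le R\qquad\text{for every }t\in[D].\tag{5}$$

Given $\theta$, generate for each arm an infinite list of independent successors, independently of everything else. Let $Y^t$ consist of the first $n_t$ entries of all the lists. Let $Z=(\mathcal U,(\theta_{ij})_{i\in\mathcal U,j\in[m]})$.

**Lemma 4.** *For every $t\in[D]$, we have $\mathsf{Ent}(\theta^{[t]}\mid W,Y^t,Z)\le Nm$.*

*Proof.* Fix a level $t$, and write $\Pr$ for the law of the task at that level. For an arm $i$, let $\Pr^i$ be the same law, except that $i$ is forced to be active. Given $(\theta,W,j)$, the arms are active independently. So for any event $E$ determined by $\theta$, $W$, $j$, the active set and the run,

$$\Pr\nolimits^i(E,\ \beta_{ij}^t=0)=\tfrac1\kappa\Pr(E,\ \beta_{ij}^t=0,\ i\text{ active}),\qquad\Pr\nolimits^i(E,\ \beta_{ij}^t=1)=\tfrac A\kappa\Pr(E,\ \beta_{ij}^t=1,\ i\text{ active}).\tag{6}$$

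*The predictor.* Condition on $i\notin\mathcal U$. We predict $\beta_{ij}^t$ from $(\theta^{[t-1]},W,Y^t,Z)$. Activate the arms of $\mathcal U$ by the rule above, and also activate $i$. The reward function can be computed from the given data.

Simulate the algorithm on this task, starting from $W$. For arms outside $\mathcal U$, read the transitions from $Y^t$. All other kernels are known, so their transitions can be sampled. Stop when an arm outside $\mathcal U$ is chosen for the $(n_t+1)$-th time. Output 1 if the simulation stops and that arm is $i$. Otherwise output 0.

For uniform $j$, the simulation is an initial segment of a run with law $\Pr^i$. We bound the error probability under that law.

*The error probability.* First exclude three events:

- Arm $i$ is not clear. This has probability $3\kappa$.
- Another active arm at its site has digit 1. This has probability at most $\kappa$.
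- The site is visited fewer than $n/(4S)$ times in the complete run. By a Chernoff bound and (4), this has probability at most $\kappa$.

Outside these events, an error implies one of the following.

(a) *The digit is 0, and $i$ is chosen more than $n_t$ times.* By Lemma 3, arm $i$ contributes at least $\kappa u$ to $\mathcal G$. A run has at most $\mathcal G/(\kappa u)$ such active arms. By (5) and (6), the probabilities $\Pr^i(\mathrm a)$ sum over $i$ to at most $R/(\kappa^2u)=\kappa N$.

(b) *The digit is 1, and $i$ is chosen at most $n_t$ times.* Then other actions are chosen at its site at least $n/(8S)\ge An_t$ times. By Lemma 3, the site contributes at least $\kappa Au$ to $\mathcal G$. Distinct active arms of this kind lie at distinct sites. So the probabilities $\Pr^i(\mathrm b)$ sum to at most $(A/\kappa)\cdot R/(\kappa Au)=\kappa N$.

(c) *The digit is 1, and some inactive arm is chosen more than $n_t$ times.* Then $\mathcal G\ge n_0/16$. By Markov's inequality and (4), $\Pr^i(\mathrm c)\le16AR/(\kappa n_0)=2\kappa^2AN\sigma\le\kappa$.

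The error probability, averaged over $i$ and $j$, is therefore at most $8\kappa$.

*The entropy.* If $i\in\mathcal U$, then $Z$ determines $\beta_{ij}^t$. Fano's inequality and concavity of the binary entropy $h_2$ give

$$\mathsf{Ent}(\theta^{[t]}\mid\theta^{[t-1]},W,Y^t,Z)\le Nm\,h_2(8\kappa).$$

Since $Y^{t'}$ is part of $Y^t$ for $t'\le t$, the chain rule gives $\mathsf{Ent}(\theta^{[t]}\mid W,Y^t,Z)\le NmD\,h_2(8/D^2)$. Finally, $D\,h_2(8/D^2)\le(8/D)\log_2(eD^2/8)\le1$ for $D\ge100$. ∎

### D.3 The samples supply only half of the digits

**Lemma 5.** *For $t\in[D]$ and $t'=\lfloor t/2\rfloor$, we have $\mathsf I(\theta;Y^t\mid\theta^{[t']},W,Z)\le6Nm$.*

*Proof.* Given $\theta$, the lists are independent of $(W,Z)$. So the mutual information is at most the expected KL divergence between the laws of $Y^t$ under the parameters $\theta$ and $\theta^{[t']}$.

Let $\nu_i'$ be defined like $\nu_i$, with $\theta^{[t']}$ in place of $\theta$. We use convexity of the KL divergence, the bound $\mathrm{KL}\le\chi^2$, the bound $\nu_i'\ge1/(2S)$ and orthonormality. One entry of list $i$ then contributes at most

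$$\frac1\tau\chi^2(\nu_i\,\|\,\nu_i')\le\frac{2\sigma^2m4^{-t'}}\tau=\frac{2m4^{-t'}}{n_0}\quad\text{nats}.$$

There are $N2^tn_0$ entries, and $2^t4^{-t'}\le2$. The total is at most $4Nm$ nats, which is less than $6Nm$ bits. ∎

### D.4 Putting together

For $t'=\lfloor t/2\rfloor$, Lemmas 4 and 5 give

$$\mathsf{Ent}(\theta^{[t]}\mid\theta^{[t']},W,Z)\le\mathsf{Ent}(\theta^{[t]}\mid W,Y^t,Z)+\mathsf I(\theta;Y^t\mid\theta^{[t']},W,Z)\le7Nm.$$

Without $W$, this conditional entropy equals $(1-\kappa)Nm(t-t')$. Hence

$$\mathsf I(\theta^{[t]};W\mid\theta^{[t']},Z)\ge Nm\big[(1-\kappa)(t-t')-7\big].$$

Sum this over $t=D,\lfloor D/2\rfloor,\lfloor D/4\rfloor,\dots,1$. There are at most $1+\log_2D$ terms, and the chain rule gives

$$bd\ge\mathsf I(\theta^{[D]};W\mid Z)\ge Nm\,(D-8-7\log_2D)\ge d\,(D-9-7\log_2D)>bd.$$

This is a contradiction. So some realization of $\theta$ and of the tasks has expected dynamic regret greater than

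$$\frac{LR}D=\frac{LN\sqrt{\tau n_0}}{8D^7}\gtrsim D^{-15/2}\sqrt{H^3SAKL2^{-D}}\gtrsim(b+2)^{-11}\sqrt{H^3SAKL2^{-b}}.$$

The memory limit was used only for $W$, and the simulation can announce the reward at the start of the task. This proves the last sentence of the theorem. ∎

## E Proof of Corollary 1

Because $S\ge\log^2(HSAK)$, the working memory $C_1HSA\iota^2$ amounts to $O(1)$ bits per transition probability. The upper bound follows from Theorem 1, applied with the largest integer parameter at most $J$ that fits in $B$ bits. This parameter is at least $\min\{J,\,b-O(1)\}$, and $2^{-J}\Delta\le1$.

For the lower bound we treat the three terms separately.

*The term $\Delta$.* In each of the first $\lceil\Delta\rceil$ episodes, give reward 1 to one uniformly random action at step 1, and reward 0 elsewhere. Then keep the rewards fixed. This shows $\mathfrak R\ge\Delta/2$.

*The term $\sqrt K$.* Theorem 2 with $L=1$ and $b=0$ applies to every algorithm, since there is no time of change. It gives $\mathfrak R\gtrsim\sqrt K$ unless $K\le(HSA)^{O(1)}$. In that case the bound $\Delta/2$ suffices.

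*The term $\sqrt{K\Delta2^{-b}}$.* We may assume $b\le\log_2K$, since otherwise this term is at most $\sqrt K$. Then $B/d\le b(1+2/S)(1+2/A)\le b+O(1)$. Apply Theorem 2 with parameter $B/d$ and $L=\lceil\Delta\rceil$. If its hypothesis holds, it gives the claim. If not, then $K2^{-b}\le(HSA)^{O(1)}\Delta$, and the bound $\Delta/2$ again suffices. ∎

## F Proof of Theorem 3

We use the policy update only through the inequalities

$$\pi^{l+1}\ge(1-2\alpha)\tilde\pi^{l+1},\qquad\pi^{l+1}\ge\alpha/(2A),\tag{7}$$

where $\tilde\pi^{l+1}$ is computed exactly from the stored policy $\pi^l$ and the exact rewards. Arithmetic with $O(\iota)$ bits gives the update in step 3 to within a factor $1\pm\alpha$, so it preserves (7). POB keeps $O(HSA)$ numbers, which proves the memory bound.

For batch $l$, let $Q^l,V^l$ be the values of $\pi^l$ under $u^l$, and let $V^{*,l}$ be the optimal value under $u^l$. Let $q^l(x)$ be the probability that $\pi^l$ visits $x$. Let $\beta^l(x)$ be the mean of $z_h$ for a trajectory that starts at $x$ and follows $\pi^l$. Put

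$$\bar\beta_h^l(s)=\langle\pi_h^l(\cdot\mid s),\beta^l(h,s,\cdot)\rangle,\qquad\Theta^l=Q^l+\beta^l,\qquad\zeta^l=\hat\Theta^l-\Theta^l.$$

By backward induction, $z_h\ge0$ and $y_h+z_h\le\Lambda_h$. If $x$ is not known, then $\hat\Theta^l(x)=\Theta^l(x)=\Lambda_h$. For every $x$ we have

$$\beta^l(x)\ge\Gamma^l(x)+\omega\,\mathbb P_h\bar\beta_{h+1}^l(x).\tag{8}$$

This is an equality if $x$ is known. Otherwise it follows from $\Lambda_h-Q^l\ge3+\omega\mathbb P_h(\Lambda_{h+1}-V_{h+1}^l)$ and $V^l_{h+1}+\bar\beta^l_{h+1}\le\Lambda_{h+1}$.

**Lemma 6.** *With probability at least $1-1/K$, the following hold for all complete batches $l$, all intervals $I$ of complete batches, and all $x=(h,s,a)$:*

1. *$mq^l(x)\le2\max\{N^l(x),\iota\}$.*
2. *$2\eta\,\zeta^l(x)^2\le c^l(x)$.*
3. *$\sum_{l\in I}(-\zeta^l-c^l)(x)\le\iota/\eta$ and $\sum_{l\in I}\langle\pi_h^l(\cdot\mid s),(\zeta^l-c^l)(h,s,\cdot)\rangle\le\iota/\eta$.*

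*Proof.* Given the past, the trajectories of a batch are i.i.d. Let $N'$ be the number of visits to $x$ in its second half. If $mq^l(x)\ge\iota/4$, then $N$ and $N'$ lie within a factor 2 of their mean, except with probability $4e^{-\iota/32}$. Otherwise $N<\iota$, except with probability $(e/4)^\iota$. This gives claim 1, and it gives $N'\ge N/4$ for known $x$.

Let $\zeta^\circ=\zeta^l(x)\mathbf 1\{N'\ge N/4\}$, and condition on the history up to the middle of the batch. Given which of the remaining episodes visit $x$, the averaged samples are i.i.d. in $[0,7H]$ with mean $\Theta^l(x)$. Since $49H^2\le1/\eta$, Hoeffding's lemma gives, for known $x$,

$$\mathbb E\,e^{\lambda\zeta^\circ}\le e^{\lambda^2/(2\eta N)}\qquad\text{for all }\lambda\in\mathbb R.$$

For other $x$ we have $\zeta^\circ=0$. So claim 2 fails for $\zeta^\circ$ with probability at most $2e^{-\iota/4}$.

The same bound gives $\mathbb E\,e^{\eta(\pm\zeta^\circ-c)}\le1$. By convexity, also $\mathbb E\,e^{\eta\langle\pi,\zeta^\circ-c\rangle}\le1$. Multiplying over $l\in I$ and applying Markov's inequality shows that each inequality in claim 3 fails for $\zeta^\circ$ with probability at most $e^{-\iota}$. A union bound completes the proof, because $\zeta^\circ=\zeta^l$ on the event of the first paragraph. ∎

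**Lemma 7.** *Assume the event of Lemma 6. Let $I$ be an interval of complete batches such that one deterministic policy is optimal, at every step and state, for all $u^l$ with $l\in I$. Define $\mathcal R_h=\sum_{l\in I}(V_h^{*,l}-V_h^l)$ and $\mathcal B_h=\sum_{l\in I}\bar\beta_h^l$. Then $\mathcal R_1\le\omega\mathcal B_1+O(H^3\iota)$ at every state.*

*Proof.* Fix $(h,s)$, and let $a^*$ be the common optimal action. We suppress $(h,s)$ from the notation. The exponential update is unchanged if we subtract $V^{*,l}$ from $\hat\Theta^l$. By (7) and the bound $e^w\le1+w+w^2$ for $w\le1$,

$$\log\frac{\pi^{l+1}(a^*)}{\pi^l(a^*)}\ge\log(1-2\alpha)+\eta\big[\hat\Theta^l(a^*)-\langle\pi^l,\hat\Theta^l\rangle\big]-\eta^2\big\langle\pi^l,(\hat\Theta^l-V^{*,l})^2\big\rangle.$$

Sum over $l\in I$. Since $\log(2A/\alpha)-K\log(1-2\alpha)\le\iota$, we obtain

$$\sum_{l\in I}\big[\hat\Theta^l(a^*)-\langle\pi^l,\hat\Theta^l\rangle\big]\le\frac\iota\eta+\eta\sum_{l\in I}\big\langle\pi^l,(\hat\Theta^l-V^{*,l})^2\big\rangle.$$

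Both $\beta^l$ and $V^{*,l}-Q^l$ lie in $[0,7H]$. Therefore

$$(\hat\Theta^l-V^{*,l})^2\le2(\zeta^l)^2+14H\big(\beta^l+V^{*,l}-Q^l\big).$$

Put $\varepsilon=14H\eta\le1/(3H)$. Claims 2 and 3 of Lemma 6 and the definition of $\Gamma$ give

$$\sum_{l\in I}\big[\Theta^l(a^*)-\langle\pi^l,\Theta^l\rangle\big]\le\frac{3\iota}\eta+\sum_{l\in I}\Gamma^l(a^*)+\varepsilon(\mathcal R_h+\mathcal B_h).$$

Since $a^*$ is optimal, $Q^l(a^*)=V^{*,l}-\mathbb P_h(V^{*,l}_{h+1}-V^l_{h+1})$, with $\mathbb P_h$ evaluated at $(s,a^*)$. Together with (8), this shows that the left side is at least

$$\mathcal R_h-\mathcal B_h-\mathbb P_h(\mathcal R_{h+1}-\omega\mathcal B_{h+1})+\sum_{l\in I}\Gamma^l(a^*).$$

The bonus terms cancel. Because $(1-\varepsilon)\omega\ge1+\varepsilon$ and $\mathcal B_h\ge0$, we are left with

$$(1-\varepsilon)(\mathcal R_h-\omega\mathcal B_h)\le3\iota/\eta+\mathbb P_h(\mathcal R_{h+1}-\omega\mathcal B_{h+1}).$$

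Backward induction gives $\mathcal R_1-\omega\mathcal B_1\le3H(1-\varepsilon)^{-H}\iota/\eta\lesssim H^3\iota$. ∎

We now complete the proof on the event of Lemma 6. Its complement contributes at most $H$ to the expectation.

*Segments.* Cut $[K]$ greedily into maximal intervals whose internal path length is less than 2. There are at most $1+P_T/2$ of these segments. Within a segment, for each $(h,s)$,

$$\sum_a\min_k\pi_h^{*,k}(a\mid s)\ge1-\frac12\sum_k\big\|\pi_h^{*,k}(\cdot\mid s)-\pi_h^{*,k-1}(\cdot\mid s)\big\|_1>0.$$

So some action has zero gap throughout the segment. These actions define a deterministic policy that is optimal for every reward in the segment, and hence for every average of these rewards.

*Shifting by one batch.* By (1) and the assumption on initial states, the expected dynamic regret equals $\mathbb E\sum_l\sum_{k\in\text{batch }l}\langle q^l,\mathrm{gap}^k\rangle$. Call batch $l$ *regular* if it lies in one segment and batch $l+1$ is complete. The other batches contribute $\lesssim mH(1+P_T)$ in total.

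In a regular batch, the average of the functions $\mathrm{gap}^k$ is the gap function of $u^{l+1}$, because the values of the common optimal policy are linear in the reward. By (7),

$$q^l\le(1-2\alpha)^{-H}e^{7\eta H^2}q^{l+1}\le3q^{l+1}.$$

Gaps are nonnegative. So by (1), a regular batch contributes at most $6m\,\mathbb E_{s_1}[V_1^{*,l+1}-V_1^{l+1}]$.

*Cost of the bonuses.* Unrolling the recursion for $z_1$ and using claim 1 of Lemma 6 gives

$$\mathbb E_{s_1}\bar\beta_1^l\le e\sum_xq^l(x)\big[3c^l(x)+7H\,\mathbf 1\{x\text{ is not known}\}\big]\lesssim H^2SA\iota/m.$$

Apply Lemma 7 to the successors of the regular batches of each segment. These intervals are disjoint, and there are at most $K/m$ complete batches. We conclude that

$$\mathbb E[\text{D-Regret}(K)]\lesssim mH^3\iota(1+P_T)+H^2SAK\iota/m.$$

If $SAK\ge H(1+P_T)$, the choice of $m$ gives the stated bound. Otherwise the stated bound exceeds the trivial bound $HK$. ∎
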